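\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algpseudocode}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\algo}[1]{\texttt{#1}}

\begin{document}

\title{A Minimax-Optimal Strategy for Risk-Averse Switching Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a risk-averse switching bandit, the distributions of $A$ arms change at $K_T$ unknown times before a horizon $T$, and the learner competes at each round with the arm of smallest risk. Alami, Mahfoud and Achab gave a gap-dependent regret bound for this problem. It requires Bernoulli arms, detectable changes, and knowledge of $K_T$ and $T$. We give a strategy that needs none of these conditions and has expected regret $\mathcal{O}(\sqrt{A(K_T+1)T})$, with no logarithmic factor and no dependence on the gaps. The result covers every Lipschitz risk measure, and arms with a bounded moment of any order above two. It also improves on the risk-neutral state of the art, where the best previous bound we know of for unknown $K_T$ is $\mathcal{O}(\sqrt{A(K_T+1)T\log T})$. For the conditional value-at-risk at level $\alpha$ on $[0,1]$, we show that the minimax regret equals $\min\{T,\sqrt{A(K_T+1)T/\alpha}\}$ up to universal constants. The strategy runs a backtracking search for the value of the optimal risk and pools weak evidence of change across many short tests.
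\end{abstract}

\section{Introduction}

Multi-armed bandits (MAB) model a learner who chooses repeatedly among several options and sees only the outcome of the chosen one. Applications such as treatment allocation or trading have two features that the basic model lacks. Their outcome distributions change over time, and the means of these distributions say little about rare, costly outcomes. The second concern has led to algorithms for the mean-variance criterion \cite{sani}, for the conditional value-at-risk (CVaR) \cite{galichet,wang}, and for whole classes of risk measures \cite{cassel,prashanth,tan}, all in stationary environments. The first has mostly been studied for the mean \cite{garivier}. With $A$ arms, $T$ rounds and $S\le T/A$ stationary segments, a regret of order $\sqrt{AST}$ is unavoidable. \algo{Exp3.S} attains $\mathcal{O}(\sqrt{AST\log(AT)})$ when tuned with $S$ \cite{exp3}, and \algo{AdSwitch} attains $\mathcal{O}(\sqrt{AST\log T})$ without knowing $S$ \cite{adswitch}. Adaptation to an unknown $S$ has been extended to richer models in \cite{chen,master,levy}, to finer counts of the changes in \cite{suk,abbasi}, and to oblivious adversaries in \cite{zhang}. All of these bounds carry logarithmic factors. For $S=1$ the logarithm was removed in \cite{moss}. To our knowledge it has not been removed for general $S$, even for the mean and even when $S$ is known.

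Alami, Mahfoud and Achab \cite{alami} address both concerns by combining the \algo{Risk-LCB} index \cite{prashanth,tan} with a Bayesian change-point detector. For an $L$-Lipschitz risk measure and $K_T=S-1$ changes, they state a regret bound of order
\begin{equation}\label{eq:old}
\frac{K_TL^2\log T}{\Delta_{\min}^2}+\sqrt{AK_TT},
\end{equation}
where $\Delta_{\min}$ is the smallest suboptimality gap. Their arms are Bernoulli, their changes must be large enough and far enough apart to be detected, and their exploration rate depends on $K_T$ and $T$. We remove these conditions, together with the first term of \eqref{eq:old}.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $\|X\|_4=(\E X^4)^{1/4}$, and $\ind{E}$ for the indicator of $E$. The letter $C$ stands for a universal constant whose value may change from line to line.

\paragraph{Key Contributions}
\begin{itemize}
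\item We introduce \algo{Risk-BTS} (backtracking threshold search), a strategy that uses neither $T$ nor $K_T$. It applies to any bounded risk functional that can be estimated at rate $n^{-1/2}$.
\item We prove that its regret is $\mathcal{O}(\sqrt{A(K_T+1)T})$ for all horizons and all patterns of change (Theorem~\ref{thm:main}).
\item We deduce the minimax regret up to constant factors for the mean, for the CVaR at every level, and for every non-constant Lipschitz risk measure on $[0,1]$ (Corollary~\ref{cor:minimax}). Not knowing $K_T$ and $T$ therefore costs only a constant factor.
\end{itemize}

\section{A Review of Switching Bandits and Risk Measures}

\subsection{Piecewise-Stationary Bandits}

There are $A\ge2$ arms. Before play begins, the environment fixes a law $\nu_{a,t}$ for each arm $a\in[A]$ and round $t\ge1$, taken from a known class $\mathcal{P}$. At round $t$ the learner picks an arm $A_t$, using past observations and private randomness, and observes a fresh sample from $\nu_{A_t,t}$.

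A round $t\ge2$ is a \emph{change-point} if $\nu_{a,t}\ne\nu_{a,t-1}$ for some $a$. The $K_T$ change-points in $[T]$ cut it into $S=K_T+1$ \emph{segments}, and $\nu_a^k$ denotes the law of arm $a$ on segment $k$. A change may affect any set of arms. We assume nothing about the sizes of the changes or the lengths of the segments.

\subsection{Risk Measures}

A risk measure is a map $\rho:\mathcal{P}\to\mathbb{R}$, and smaller values are preferred. The following is our only assumption.

\begin{assumption}[Estimable risk]\label{ass}
There is a known $\sigma>0$ such that $\rho(\mathcal{P})$ lies in a known interval $[\rho_0,\rho_0+\sigma]$. Moreover, for every $n\ge1$ there is a known estimator $\tilde\rho_n$ that satisfies $\E|\tilde\rho_n-\rho(\nu)|\le\sigma/\sqrt n$ on $n$ i.i.d.\ samples from any $\nu\in\mathcal{P}$.
\end{assumption}

In the two examples below, $\tilde\rho_n$ is the risk of the empirical distribution.

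\begin{example}[Lipschitz risk measures]\label{ex:lip}
As in \cite{prashanth,tan,alami}, call $\rho$ \emph{$L$-Lipschitz} if $|\rho(\nu)-\rho(\nu')|\le LW_1(\nu,\nu')$. Here $W_1(\nu,\nu')=\int|F_\nu-F_{\nu'}|$ is the Wasserstein distance, written with distribution functions. The expected distance from $\nu$ to its empirical distribution is at most $n^{-1/2}\int\sqrt{F_\nu(1-F_\nu)}$. For laws on $[0,1]$, Assumption~\ref{ass} thus holds with $\sigma=L$. This includes the mean, the mean-variance criterion and the whole setting of \cite{alami}.

Suppose instead that $\E|X|^p\le M^p$ under every law in $\mathcal{P}$, for some $p>2$. The integral is then at most $2\int_0^\infty\min\{1,(M/x)^{p/2}\}\,dx=2Mp/(p-2)$, and $|\rho(\nu)-\rho(\delta_0)|\le LM$. So we may take $\sigma=2LMp/(p-2)$.
\end{example}

\begin{example}[CVaR]\label{ex:cvar}
For a law on $[0,1]$ and $\alpha\in(0,1]$,
\[
\cvar_\alpha(\nu)=\frac1\alpha\int_{1-\alpha}^1F_\nu^{-1}(s)\,ds=\int_0^1\min\Big\{1,\frac{1-F_\nu(x)}{\alpha}\Big\}\,dx .
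\]
Fix $x$, put $p=1-F_\nu(x)$, and let $\hat p$ be its empirical version. Treating $p\le\alpha$ and $p>\alpha$ separately gives $|\min\{1,\hat p/\alpha\}-\min\{1,p/\alpha\}|\le|\hat p-p|/\max\{p,\alpha\}$. Since $\E|\hat p-p|\le\sqrt{p/n}$, Assumption~\ref{ass} holds with $\sigma=\alpha^{-1/2}$. This improves on the Lipschitz constant $1/\alpha$.
\end{example}

\subsection{Combining Non-Stationarity \& Risk}

We measure performance by the dynamic $\rho$-regret of \cite{alami},
\[
\mathcal{R}_T^\rho=\E\sum_{t=1}^T\Big(\rho(\nu_{A_t,t})-\min_{a\in[A]}\rho(\nu_{a,t})\Big).
\]
The algorithm and the proofs use the normalized risks $r_{a,t}=(\rho(\nu_{a,t})-\rho_0)/(24\sigma)\in[0,1]$, and we set $r_t^\star=\min_ar_{a,t}$. Within a fixed segment we drop the index $t$.

\section{A Threshold-Testing Approach to Non-Stationarity}

Our strategy is built from one primitive: play an arm until its risk appears to exceed a given threshold. This is a one-sided open-ended test in the tradition of \cite{robbins}. Its stopping rule is designed to remain useful when the law changes during the test.

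\paragraph{Batch Estimates}
We first apply the usual median trick (see \cite{lugosi}). Let $\mathcal{W}=\{32,64,128,\dots\}$. Given $w\in\mathcal{W}$ samples, split them into $32$ equal groups, apply the normalized estimator to each group, and let $\hat r$ be a median of the results.

Suppose the samples are i.i.d.\ with normalized risk $r$, and put $\xi=\sqrt w\,|\hat r-r|$. By Markov's inequality, each group errs by more than $y/\sqrt w$ with probability at most $\sqrt{32}/(24y)\le1/(4y)$. The event $\xi>y$ requires $16$ such errors, so
\begin{equation}\label{eq:xi}
\PP(\xi>y)\le2^{32}(4y)^{-16}=y^{-16},\qquad\text{whence}\qquad\E\xi^4\le2,\quad\E\xi^8\le2,\quad\E\xi^{12}\le4 .
\end{equation}

\paragraph{Trials and Sweeps}
A \emph{trial} has an arm, a threshold $u\in[-5,6]$ and a precision $\Delta\in\{1,\frac12,\frac14,\dots\}$. It pulls its arm repeatedly and uses only its own samples. For $w\in\mathcal{W}$ and $l\ge1$, its pulls numbered $(l-1)w+1,\dots,lw$ form a \emph{batch} of size $w$, with estimate $\hat r_{w,l}$. After its $i$-th pull, the trial \emph{rejects} the arm and stops if
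\begin{equation}\label{eq:rule}
w^3\sum_{l\le i/w}(\hat r_{w,l}-u)_+^4>40\,(i+\Delta^{-2})\qquad\text{for some }w\in\mathcal{W}.
\end{equation}
The procedure $\algo{Sweep}(u,\Delta)$ runs trials with these parameters on the arms $1,\dots,A$ in turn, moving to the next arm after each rejection. It is \emph{exhausted} once it has rejected all the arms.

\paragraph{Choice of the Stopping Rule}
Rule \eqref{eq:rule} keeps good arms, and it rejects bad arms at a cost that decreases with their gap.

\begin{lemma}[Stationary trials]\label{lem:trial}
Let $D\le\infty$ be the length of a trial run on i.i.d.\ samples of normalized risk $r$, and let $\kappa=1200$.
\begin{itemize}
\item[(a)] If $r\le u-\Delta$, then $\PP(D<\infty)\le1/100$.
\item[(b)] If $g=r-u\ge\Delta$, then $\|D\|_4\le\kappa\,g^{-4/3}\Delta^{-2/3}$.
\end{itemize}
Consequently, the length $D$ of $\algo{Sweep}(u,\Delta)$ in a stationary environment satisfies
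\begin{equation}\label{eq:sweep}
\PP(D<\infty)\le\tfrac1{100}\ \text{ if }r^\star\le u-\Delta,\qquad\quad\|D\|_4\le\kappa A\Delta^{-2}\ \text{ if }r^\star\ge u+\Delta .
\end{equation}
\end{lemma}

The rule also limits the damage done by changes. Call a pull of a sweep \emph{early} if it falls in the same segment as the first pull of that sweep, and \emph{late} otherwise.

\begin{lemma}[Late pulls]\label{lem:late}
Let $\algo{Sweep}(u,\Delta)$ be paused, resumed and abandoned within $[T]$ by any non-anticipating rule. Let $N$ be its number of pulls, and $J$ the number of change-points after its first pull and no later than its last. For every $\eta>0$, conditionally on all that precedes its first pull,
\[
\E\sum_{\text{late pulls }t}(r_{A_t,t}-u)_+\le C\,\E\Big[\eta\,(N+A\Delta^{-2})+\frac{AJ}{\eta}\Big].
\]
\end{lemma}

The sweep does not depend on $\eta$, so the analysis is free to choose it. The proof uses estimates only from batches that lie inside one segment. This matters because, for a nonlinear $\rho$, the risk of a mixture need not be the average of the risks.

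\section{A Minimax-Optimal Risk-Aware Bandit Strategy}

\subsection{Backtracking Threshold Search}

Put $B=100\kappa$, $\Delta_j=2^{-j}$ and $n_j=A4^j$. The strategy maintains a list $(v_0,\dots,v_m)$ of increasingly precise guesses of the optimal risk $r_t^\star$. It works in \emph{stages}, and the \emph{depth} of a stage is the current value of $m$. A stage ends with a \emph{push}, which appends an entry $v_{m+1}$, or with a \emph{pop}, which deletes $v_m$. A pop at depth $0$ leaves the list unchanged.

A stage of depth $m$ uses the parameters
\[
v=v_m,\qquad\eps=\Delta_m,\qquad\tau=12Bn_m,\qquad q_j=\frac{\eps\Delta_j}{4BA}\quad(0\le j\le m).
\]
It runs two kinds of sweeps. At most six \emph{search sweeps} try to locate $r^\star$ near $v$. Randomly launched \emph{probes} look for an arm whose risk is well below $v$; a probe of \emph{level} $j$ is a copy of $\algo{Sweep}(v-5\Delta_j,\Delta_j)$. The evidence gathered by the probes is
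\[
\Phi_j=\sum_{\text{level-$j$ probes of this stage}}\Big(\frac{\text{number of pulls made so far by the probe}}{n_j}\Big)^2,
\]
where the sum includes probes that are no longer running.

\begin{algorithm}[H]
\caption{\algo{Risk-BTS}: start from the list $(v_0)=(1/2)$ and repeat the following stage}
\label{alg}
\begin{algorithmic}[1]
\State Discard all sweeps. Set $u=v-5\eps$ and let the search sweep be $\algo{Sweep}(u,\eps)$.
\For{each round, until a push or a pop ends the stage}
\State Draw level $j\in\{0,\dots,m\}$ with probability $q_j$, and no level with the remaining probability.
\State If a level $j$ was drawn, discard all live probes of level at most $j$ and launch a new probe of level $j$.
\State Give the round to the live probe of smallest level, or to the search sweep if no probe is live.
\State Discard any exhausted probe.
\If{$\Phi_j>B^22^{m-j}$ for some $j$ (\emph{alarm}), or the stage has lasted $\tau$ rounds (\emph{timeout})}
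\State Pop.
\ElsIf{the search sweep is exhausted}
\State If $u=v+5\eps$, pop. Otherwise increase $u$ by $2\eps$ and start a new search sweep $\algo{Sweep}(u,\eps)$.
\ElsIf{the search sweep has made $Bn_m$ pulls (it \emph{survives})}
\State If $u=v-5\eps$, pop. Otherwise push the projection of $u-\eps$ onto $[0,1]$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work. Backtracking is the classical remedy for errors in noisy binary search \cite{feige,karp}. It was applied to thresholding bandits in \cite{cheshire}, and a threshold search for the optimal value appears in \cite{salgia} for stationary kernel bandits. Random exploration at every scale, at a rate proportional to the precision, comes from \cite{adswitch,chen}. Giving priority to the shortest running procedure is as in \cite{master}. What we add is the rule \eqref{eq:rule}, the alarm based on $\Phi_j$, and an analysis that needs only constant confidence in each stage.

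\subsection{Optimal Regret Bound}

\begin{theorem}[Regret of \algo{Risk-BTS}]\label{thm:main}
There is a universal constant $C$ such that, under Assumption~\ref{ass}, for every environment and every $T\ge1$,
\[
\mathcal{R}_T^\rho\le C\sigma\sqrt{A(K_T+1)T}.
\]
\end{theorem}

For $1\le S\le T$, let $\mathfrak{M}(\rho)$ be the minimax value of $\mathcal{R}_T^\rho$ over environments with laws on $[0,1]$ and at most $S$ segments. The competing strategies are allowed to know $S$ and $T$.

\begin{corollary}[Minimax rates]\label{cor:minimax}
\
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1]$, including the risk-neutral case $\alpha=1$,
\[
\tfrac1{64}\min\big\{T,\sqrt{AST/\alpha}\big\}\le\mathfrak{M}(\cvar_\alpha)\le C\min\big\{T,\sqrt{AST/\alpha}\big\}.
\]
\item[(b)] If $\rho$ is $L$-Lipschitz and not constant on the laws on $[0,1]$, there is $c_\rho>0$ such that $c_\rho\sqrt{AST}\le\mathfrak{M}(\rho)\le CL\sqrt{AST}$ whenever $T\ge AS$.
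\end{itemize}
\algo{Risk-BTS} attains both upper bounds without knowing $S$ or $T$.
\end{corollary}

For $S=1$, the rate in (a) was found up to logarithmic factors in \cite{wang}. Our lower bounds use the standard argument of \cite{exp3}; the new part is the upper bound.

\subsection{Forced Exploration \& Choice of $q_j$}

The launch probabilities satisfy two relations that we use repeatedly:
\begin{equation}\label{eq:rates}
q_j\tau=3\cdot2^{m-j},\qquad\qquad\sum_{j=0}^mq_j\,\kappa n_j=\frac{1}{400}\sum_{j=0}^m2^{j-m}\le\frac1{200}.
\end{equation}
Exploring at $m+1$ scales would normally cost a factor $m+1$. Here Lemma~\ref{lem:trial}(b) makes the cost of probing an arm decay geometrically on both sides of the scale of its gap. Another logarithm would normally come from asking a single test to certify a change. Here a probe that runs longer than usual only adds to $\Phi_j$. Many short segments can thus raise an alarm together, even when none of them is detectable alone.

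\subsection{Proof Sketch}

\paragraph{Step 1: Trials}
We prove Lemmas~\ref{lem:trial} and~\ref{lem:late} from the moment bounds \eqref{eq:xi}.

\paragraph{Step 2: Regret of one stage}
We split the regret at the guess $v$:
\begin{equation}\label{eq:split}
r_{A_t,t}-r_t^\star\le(r_{A_t,t}-v)_++(v-r_t^\star)_+ .
\end{equation}
Rejections control the first term and the alarm controls the second (Lemmas~\ref{lem:played} and~\ref{lem:missed}). Neither bound requires $v$ to be a good guess.

\paragraph{Step 3: Counting the stages}
Within a segment, the list improves with probability at least $9/10$ at each stage (Lemma~\ref{lem:move}). This limits the number of shallow stages. Deep stages are few because pushes take time (Lemma~\ref{lem:count}).

\subsection{Detailed Proofs}

We realize the randomness as follows. The level drawn at round $t$ is generated from a uniform variable $U_t$. Each sweep is named by the round $s$ of its first pull, which for a probe is the round of its launch. For each round $s$, arm $a$ and segment $k$ there is an infinite i.i.d.\ \emph{tape} with law $\nu_a^k$. If the $i$-th pull of arm $a$ by sweep $s$ falls in segment $k$, it returns entry $i$ of tape $(s,a,k)$. All tapes and all the $U_t$ are independent.

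No entry is read twice, so this construction gives the correct law, and unread entries remain independent of the history. In particular, the history before round $t$ is independent of the variables $U_s$ and the tapes $(s,\cdot,\cdot)$ with $s\ge t$.

The \emph{demand} of sweep $s$, or of one of its trials, is the length it would have if it ran without interruption on the tapes of the segment containing $s$. Demands obey Lemma~\ref{lem:trial}, and the number of early pulls never exceeds the demand.

\subsubsection{Guarantees for Trials}\mbox{}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trial}]
(a) Fix $w\in\mathcal{W}$, and put $x=w\Delta^2$ and $Y_l=w^2(\hat r_{w,l}-u)_+^4$. The $Y_l$ are i.i.d., and $Y_l\le(\xi_l-\sqrt x)_+^4$, where $\xi_l$ is the scaled error of batch $l$. By \eqref{eq:xi},
\[
\E Y_l\le2,\qquad\E Y_l^2\le\E\big[\xi_l^8\,\ind{\xi_l^2>x}\big]\le4\min\{1,x^{-2}\}.
\]
If \eqref{eq:rule} ever holds for this $w$, then $\sum_{l\le n}(Y_l-\E Y_l)>38(n+1/x)$ for some $n\ge1$.

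The H\'ajek--R\'enyi inequality \cite{hajek} states that $\PP(\exists n:|Z_1+\dots+Z_n|\ge b_n)\le\sum_n\mathrm{Var}(Z_n)/b_n^2$ for independent centered $Z_n$ and positive nondecreasing $b_n$. As $\sum_{n\ge1}(n+1/x)^{-2}\le x$, our event has probability at most $4\min\{x,1/x\}/38^2$. When $w$ varies, $x$ runs through distinct integer powers of two. The total probability is therefore at most $12/38^2<1/100$.

(b) Let $w_*=g^{-4/3}\Delta^{-2/3}$. Since $\Delta\le g\le6$, we have $w_*\ge g^{-2}\ge1/36$. Take $w\in\mathcal{W}$ with $w\ge36w_*$. Then $w^3g^4\ge36^2\max\{w,\Delta^{-2}\}$, so $w^3(g/2)^4>40(w+\Delta^{-2})$. The trial thus stops by pull $w$ if $\hat r_{w,1}-u\ge g/2$. By \eqref{eq:xi},
\[
\PP(D>w)\le(g\sqrt w/2)^{-16}\le(4w_*/w)^8 .
\]
The smallest such $w$, say $w_0$, is at most $32\cdot36w_*=1152w_*$. Hence
\[
\E D^4\le w_0^4\Big(1+\sum_{i\ge0}16^{i+1}(9\cdot2^i)^{-8}\Big)\le1.01\,w_0^4\le(\kappa w_*)^4 .
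\]

The first part of \eqref{eq:sweep} is (a) applied to an optimal arm. The second follows from (b) and Minkowski's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:late}]
Each term of the sum is at most $6$, so the claim is trivial if $\eta^{-2}<32$. Otherwise let $W$ be the largest element of $\mathcal{W}$ with $W\le\eta^{-2}$, so that $W>\eta^{-2}/2$. Put $G=\E[N+A\Delta^{-2}+AJ\eta^{-2}]$. We must prove the bound $C\eta G$.

A \emph{piece} is a nonempty set consisting of all the late pulls made by one trial in one segment. There are at most $AJ$ pieces. Call a batch \emph{clean} if it is contained in a piece and does not contain the last pull of that piece. Select the batches that are maximal, for inclusion, among the clean batches of size at most $W$. They are disjoint. Because batches are dyadic intervals, each piece contains at most two selected batches of each size $w<W$, and at most $63$ of its pulls are left uncovered. The uncovered pulls contribute at most $378AJ\le378AJ/\eta$.

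A clean batch $I$ of size $w$ has a single true risk $r_I$, and it contributes
\[
z_I=w(r_I-u)_+\le w(\hat r_I-u)_++\sqrt w\,\xi_I,\qquad\xi_I=\sqrt w\,|\hat r_I-r_I| .
\]
Fix $w\le W$. A trial did not reject on completing its last clean batch of size $w$, since it made another pull. Summing the negation of \eqref{eq:rule} over the trials gives
\[
w^3\sum_{I\text{ clean},\,|I|=w}(\hat r_I-u)_+^4\le40(N+A\Delta^{-2}).
\]
To bound the errors, extend the definition of $\xi_I$ to every batch of size $w$ whose first pull is made and is late, by computing it on the tape read by that pull. The $w$ entries involved are unread before that pull, so $\xi_I^4$ has conditional expectation at most $2$. There are at most $N/w+AJ$ such batches. Using $(a+b)^4\le8a^4+8b^4$ and $w\le\eta^{-2}$, we obtain
\begin{equation}\label{eq:fourth}
\E\sum_{I\text{ clean},\,|I|=w}z_I^4\le320\,w\,\E[N+A\Delta^{-2}]+16\,w\,\E[N+AJw]\le336\,wG .
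\end{equation}

Now let $h_w=\eta^{-1}(w\eta^2)^{1/6}$, and apply $z_I\le h_w+z_I^4/h_w^3$ to each selected batch of size $w$. At most $N/W$ selected batches have size $W$. So the terms $h_w$ add up to at most
\[
\frac NW\,h_W+2AJ\sum_{w<W}h_w\le2\eta N+\frac{CAJ}{\eta}.
\]
By \eqref{eq:fourth}, the remaining terms have expected sum at most
\[
336\,G\sum_{w\le W}\frac{w}{h_w^3}=336\,\eta G\sum_{w\le W}(w\eta^2)^{1/2}\le C\eta G .
\]
Both sums run over $w\in\mathcal{W}$ and are geometric.
\end{IEEEproof}

\subsubsection{Regret of One Stage}
Consider a stage that starts at a round $t_0\le T$, and condition on the history before $t_0$. This fixes $t_0$, $m$, $v$ and $\eps$. Let $\mathcal{I}$ be the random set of rounds of the stage that lie in $[T]$, and let $J$ be the number of change-points in $\mathcal{I}$. Fix any $\theta\in[\eps,1]$, and note that $A/\theta\le A/\eps=\eps n_m\le\theta n_m$.

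\begin{lemma}[Playing arms worse than the guess]\label{lem:played}
$\displaystyle\E\sum_{t\in\mathcal{I}}(r_{A_t,t}-v)_+\le C\Big(\theta n_m+\frac{A\,\E J}{\theta}\Big)$.
\end{lemma}

\begin{IEEEproof}
\emph{Search sweeps.} Their thresholds satisfy $(r-v)_+\le5\eps+(r-u)_+$, and the terms $5\eps$ add up to at most $5\eps\tau$. Early pulls with $r-u<\eps$ add at most $\eps\tau$. For a trial with $g=r-u\ge\eps$, Lemma~\ref{lem:trial}(b) bounds the expected cost of the early pulls by $\kappa g^{-1/3}\eps^{-2/3}\le\kappa/\eps$. There are at most $6A$ trials. So far the total is at most $C\eps n_m$. By Lemma~\ref{lem:late} with $\eta=\theta$, the late pulls of the six sweeps cost at most $C(\theta n_m+A\,\E J/\theta)$.

\emph{Early pulls of probes.} Fix a round $t$ and an arm $a$ with $d=r_{a,t}-v>0$. A probe of level $j$ launched at $t$ has $r_{a,t}-u\ge d+\Delta_j$. By Lemma~\ref{lem:trial}(b), the early pulls of $a$ by a probe launched at $t$ have expected cost at most
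\[
\sum_{j=0}^mq_j\,d\,\kappa\,(d+\Delta_j)^{-4/3}\Delta_j^{-2/3}\le\frac{\eps}{400A}\sum_{j=0}^m\min\Big\{\Big(\frac{\Delta_j}{d}\Big)^{1/3},\frac d{\Delta_j}\Big\}\le\frac{C\eps}{A}.
\]
Summing over $A$ arms and at most $\tau$ rounds gives $C\eps n_m$.

\emph{Late pulls of probes.} Fix a level $j$, and let $P_j$ be the number of probes of that level. By \eqref{eq:rates}, $\E P_j\le3\cdot2^{m-j}$. No alarm occurs before the last round of $\mathcal{I}$, so $\Phi_j\le B^22^{m-j}$ when that round begins. Since $y\le1+y^2$, the pull counts $N$ of these probes satisfy
\[
\E\sum_{\text{level }j}(N+n_j)\le1+n_j\big(2\,\E P_j+B^22^{m-j}\big)\le Cn_j2^{m-j}=Cn_m2^{-(m-j)} .
\]
Probes of the same level have disjoint lifetimes, so together they see at most $J$ change-points. Their threshold is below $v$, so $(r-v)_+\le(r-u)_+$. Lemma~\ref{lem:late} with $\eta=\theta\,2^{(m-j)/2}$ now bounds the expected cost of their late pulls by
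\[
C\,2^{-(m-j)/2}\Big(\theta n_m+\frac{A\,\E J}{\theta}\Big).
\]
Summing over $j\le m$ completes the proof.
\end{IEEEproof}

\begin{lemma}[Missing arms better than the guess]\label{lem:missed}
$\displaystyle\E\sum_{t\in\mathcal{I}}(v-r_t^\star)_+\le C\Big(\theta n_m+\frac{A\,\E J}{\theta}\Big)$.
\end{lemma}

\begin{IEEEproof}
Rounds with $v-r_t^\star<12\theta$ contribute at most $12\theta\tau\le C\theta n_m$. Consider a segment on which $g=v-r^\star\ge12\theta$, and define its level $j$ by $6\Delta_j\le g<12\Delta_j$. Then $\theta<\Delta_j<1$, so $0\le j\le m$. Put $\ell=\lceil A/(\theta\Delta_j)\rceil\le2A/(\theta\Delta_j)$, so that
\begin{equation}\label{eq:ql}
\frac{\eps}{4B\theta}\le\ell q_j\le\frac1{2B}.
\end{equation}
Cut the part of the segment that lies in $[t_0,\min\{T,t_0+\tau-1\}]$ into consecutive \emph{windows} of $3\ell$ rounds and one shorter remainder. Given our conditioning, this partition is deterministic.

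Each window or remainder contributes at most $3\ell g\le72A/\theta$. At most $J+1$ remainders meet $\mathcal{I}$, and their contribution is within the claimed bound. Say that a window is \emph{reached} if its first round is in $\mathcal{I}$. Let $R$ be the number of reached windows over all segments. Since $n_m=A/\eps^2$, it suffices to show that $\E R\le C\theta^2/\eps^2$.

Call a window of level $j$ a \emph{hit} if the following three events occur. They are defined from the variables $U_t$ and the tapes $(t,\cdot,\cdot)$ with $t$ in the window, using the parameters of the present stage, whether or not it is still running.
\begin{itemize}
\item[(i)] Exactly one round of the window draws a level at least $j-1$. This level is $j$, and the round is among the first $\ell$.
\item[(ii)] The probe launched at that round has infinite demand.
\item[(iii)] The probes of level at most $j-2$ launched in the window have total demand at most $\ell$.
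\end{itemize}
Since $\sum_{i\ge j-1}q_i\le4q_j$, event (i) has probability at least $\ell q_j(1-12\ell q_j)\ge0.99\,\ell q_j$. Condition on (i) and on the round of that launch. As $r^\star\le v-6\Delta_j$, \eqref{eq:sweep} shows that (ii) fails with probability at most $0.01$. Each other round draws a level $i\le j-2$ with conditional probability at most $2q_i$. For these levels $r^\star>v-12\Delta_j\ge v-4\Delta_i$. By \eqref{eq:sweep} and \eqref{eq:rates}, the total demand in (iii) thus has expectation at most $3\ell\cdot2/200$, and (iii) fails with probability at most $0.03$. By \eqref{eq:ql}, a window is therefore a hit with probability at least $\eps/(8B\theta)$.

Whether a window is reached is decided before its first round, and so is independent of whether it is a hit. The number $H$ of reached hits consequently satisfies
\begin{equation}\label{eq:hits}
\E H\ge\frac{\eps}{8B\theta}\,\E R .
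\end{equation}

We next bound $H$ pathwise. Take a reached hit of level $j$ that is not the last reached window. The stage runs through all of it. By (i) and (ii), its probe of level $j$ is live for at least $2\ell$ rounds of the window. Older probes of level at most $j$ were discarded at its launch, so it can lose rounds only to the probes in (iii). It therefore makes at least $\ell$ pulls in the window, and adds at least $(\ell/n_j)^2\ge\Delta_j^2/\theta^2$ to $\Phi_j$. Different hits involve different probes. When the last reached window begins there has been no alarm, so $\Phi_j\le B^2\Delta_j/\eps$ for all $j$. It follows that
\[
H\le1+\sum_{j:\,\Delta_j>\theta}\frac{B^2\theta^2}{\eps\Delta_j}\le1+\frac{2B^2\theta}{\eps}.
\]
With \eqref{eq:hits} and $\theta\ge\eps$, this gives $\E R\le C\theta^2/\eps^2$.
\end{IEEEproof}

\subsubsection{Counting the Stages}
Given a segment with optimal risk $r^\star$, call the entry $v_i$ \emph{accurate} if $|v_i-r^\star|\le4\Delta_i$. The entry $v_0$ is always accurate. A stage is \emph{good} if it pushes an accurate entry or pops an inaccurate one.

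\begin{lemma}[Most stages are good]\label{lem:move}
If the environment is stationary from the first round of a stage onward, then, given the past, the stage is good with probability at least $9/10$.
\end{lemma}

\begin{IEEEproof}
Say that a search sweep \emph{errs} if it is exhausted although $r^\star\le u-\eps$, or survives although $r^\star\ge u+\eps$. By \eqref{eq:sweep} and Markov's inequality, each of the at most six search sweeps errs with probability at most $1/100$.

Suppose that none errs and that the stage ends without an alarm or a timeout. There are three cases.
\begin{itemize}
\item The sweep at $v-5\eps$ survives. Then $r^\star<v-4\eps$, and the popped entry is inaccurate.
\item The sweep at $v+5\eps$ is exhausted. Then $r^\star>v+4\eps$, and the popped entry is inaccurate.
\item The sweep at $u-2\eps$ is exhausted and the one at $u$ survives. Then $|r^\star-(u-\eps)|<2\eps=4\Delta_{m+1}$. Projection onto $[0,1]$ preserves this bound, so the pushed entry is accurate.
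\end{itemize}

An alarm or a timeout causes a pop, which is good if $v$ is inaccurate. So assume that $v$ is accurate. Then $r^\star\ge v-4\Delta_j$ for all $j\le m$, and by \eqref{eq:sweep} a probe of level $j$ has demand $D$ with $\|D\|_4\le\kappa n_j$.

The search sweeps use at most $6Bn_m=\tau/2$ rounds, so a timeout requires the probes to use at least $\tau/2$. By \eqref{eq:rates}, their expected total demand is at most $\tau/200$. A timeout thus has probability at most $1/100$.

Finally, $\Phi_j$ is bounded by a sum of $\tau$ independent terms, one per round. The term is $(D/n_j)^2$ if level $j$ is drawn, and $0$ otherwise. By \eqref{eq:rates}, this sum has mean at most $3\kappa^22^{m-j}$ and variance at most $3\kappa^42^{m-j}$. As $B^2=10^4\kappa^2$, Chebyshev's inequality bounds the probability of an alarm by $\sum_{j\le m}3\cdot2^{j-m}/9997^2<1/100$. The failure probabilities add up to at most $8/100$.
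\end{IEEEproof}

\begin{lemma}[Deep and shallow stages]\label{lem:count}
Let $m_1,m_2,\dots$ be the depths of the stages that start in $[T]$. For every $\lambda\in(0,1]$,
\[
\sum_{e:\,m_e\ge1}n_{m_e}\le\frac{5T}{B}\qquad\text{and}\qquad\E\sum_{e:\,2^{-m_e}\ge\lambda}2^{m_e}\le\frac{32S}{\lambda}.
\]
\end{lemma}

\begin{IEEEproof}
A stage of depth $m$ that pushes lasts at least $Bn_m$ rounds. So the stages that push by round $T$ contribute at most $T/B$ in total, counting those of depth $0$. Any other stage of depth $m\ge1$ either pops $v_m$ or is unfinished at round $T$. Assign it to the stage of depth $m-1$ that pushed this entry. The assignment is injective and $n_m=4n_{m-1}$, which proves the first bound.

For the second bound, put $\omega_i=\min\{2^i,\lambda^{-2}2^{-i}\}$ for $i\ge0$. Then $\sum_i\omega_i\le4/\lambda$, the ratio $\omega_{i+1}/\omega_i$ lies in $[1/2,2]$, and $\omega_i=2^i$ when $2^{-i}\ge\lambda$. Fix a segment, and modify the environment so that this segment never ends. This does not change the joint law of the starting times and depths of the stages that start in the original segment. Define the potential of a list $(v_0,\dots,v_m)$ by
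\[
V=\sum_{i>m}\omega_i+2\sum_{i=1}^m\omega_i\,\ind{v_i\text{ is inaccurate}}\ \in[0,8/\lambda].
\]
A push from depth $m$ changes $V$ by $\pm\omega_{m+1}$, and a pop from depth $m\ge1$ changes it by $\pm\omega_m$. In both cases the sign is negative exactly when the stage is good. A pop at depth $0$ is not good and leaves $V$ unchanged. By Lemma~\ref{lem:move}, the conditional expected change of $V$ over a stage of depth $m$ that starts in the segment is at most
\[
-\frac9{10}\cdot\frac{\omega_m}2+\frac1{10}\cdot2\omega_m=-\frac{\omega_m}4 .
\]
By telescoping, the expected sum of $\omega_{m_e}$ over these stages is at most $32/\lambda$. Summing over the $S$ segments proves the claim.
\end{IEEEproof}

\subsubsection{Finite-Time Regret Bound}\mbox{}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\sqrt{AS/T}$. If $\lambda>1$, then $\mathcal{R}_T^\rho\le\sigma T\le\sigma\sqrt{AST}$. Otherwise apply \eqref{eq:split} and Lemmas~\ref{lem:played} and~\ref{lem:missed} to each stage, with $\theta=\max\{\lambda,2^{-m}\}$.

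If $2^{-m}\ge\lambda$, then $\theta n_m=A2^m$. If not, then $m\ge1$ and $\theta n_m=\lambda n_m$. In both cases $1/\theta\le1/\lambda$, and the counts $J$ of the different stages add up to at most $K_T$. The tower property and Lemma~\ref{lem:count} give
\[
\frac{\mathcal{R}_T^\rho}{24\sigma}\le C\Big(\frac{32AS}{\lambda}+\frac{5\lambda T}{B}+\frac{AK_T}{\lambda}\Big).
\]
Each of the three terms is at most a constant multiple of $\sqrt{AST}$.
\end{IEEEproof}

\subsubsection{Minimax Rates}\mbox{}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:minimax}]
The upper bounds follow from Theorem~\ref{thm:main}, Examples~\ref{ex:lip} and~\ref{ex:cvar}, and the fact that $\cvar_\alpha\in[0,1]$.

For the lower bounds, we claim that for any two laws $\nu,\nu'$ on $[0,1]$,
\begin{equation}\label{eq:lb}
\rho(\nu)-\rho(\nu')=\delta>0\quad\text{and}\quad\KL(\nu\|\nu')\le\frac{AS}{8T}\qquad\Longrightarrow\qquad\mathfrak{M}(\rho)\ge\frac{\delta T}{8}.
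\end{equation}
Take $S$ consecutive blocks of $n=\lfloor T/S\rfloor\ge T/(2S)$ rounds, and keep the laws of the last block until round $T$. In each block, independently, give law $\nu'$ to a uniformly random arm and law $\nu$ to the others.

Fix a block and condition on the earlier ones. Let $N_a$ count the pulls of arm $a$ in the block. Write $\E_a$ for the expectation when $a$ is the special arm, and $\E_0$ when all arms have law $\nu$. The chain rule and Pinsker's inequality give $\E_aN_a\le\E_0N_a+n\sqrt{\E_0[N_a]\KL(\nu\|\nu')/2}$. Since $\sum_a\E_0N_a=n$ and $\KL(\nu\|\nu')\le A/(8n)$, Jensen's inequality yields
\[
\frac1A\sum_a\E_aN_a\le\frac nA+\frac n4\le\frac{3n}4 .
\]
Each block therefore costs at least $\delta n/4$ on average, which proves \eqref{eq:lb}. Below we use that the divergence between Bernoulli laws with parameters $p$ and $q$ is at most $(p-q)^2/(q(1-q))$.

(a) Let $\delta=\frac18\min\{1,\sqrt{AS/(\alpha T)}\}$. Take Bernoulli laws $\nu,\nu'$ with parameters $\alpha/2$ and $\alpha(1/2-\delta)$. Their CVaRs are $1/2$ and $1/2-\delta$, and $\KL(\nu\|\nu')\le8\alpha\delta^2\le AS/(8T)$. Now apply \eqref{eq:lb}.

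(b) Choose laws $\mu_0,\mu_1$ with different risks, and let $\mu_p=(1-p)\mu_0+p\mu_1$. The map $p\mapsto\rho(\mu_p)$ is continuous, so there are $0<p_0<p_1<1$ with $d=|\rho(\mu_{p_1})-\rho(\mu_{p_0})|>0$. Put $b=p_0(1-p_1)$, and cut $[p_0,p_1]$ into $h=\lceil\sqrt{8T/(bAS)}\rceil$ equal intervals. The endpoints of one of them give two laws whose risks differ by at least $d/h$. By data processing, their divergence in either direction is at most $1/(bh^2)\le AS/(8T)$. For $T\ge AS$ we have $h\le2\sqrt{8T/(bAS)}$, so \eqref{eq:lb} gives the claim with $c_\rho=d\sqrt b/46$.
\end{IEEEproof}

\section{Limitations \& Future Work}

\paragraph{Size of the Constants}
We chose the constants to keep the proofs short, and they are very large. The result settles the minimax rate, but we report no experiments and make no claim about performance at practical horizons.

\paragraph{Measure of Non-Stationarity}
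Theorem~\ref{thm:main} counts every change of distribution. For the mean, the bounds of \cite{suk,abbasi,zhang} depend on smaller counts at the price of logarithmic factors, so they can be better when most changes leave the best arm in place. We do not know whether those factors can be removed as well.

\paragraph{Knowledge of the Scale}
The strategy needs the scale $\sigma$ of Assumption~\ref{ass}, and its guarantee holds in expectation. Adaptation to $\sigma$, sharp tail bounds, and risk functionals that can only be estimated more slowly than $n^{-1/2}$ are left for future work.

\end{document}
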